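# Misspecified Variational Bayes Is Asymptotically Normal up to Dimension $o(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a misspecified model of fixed dimension $d$, the mean-field variational Bayes (VB) posterior is asymptotically normal (Wang and Blei, 2019b). We prove a finite-sample theorem that lets $d$ grow almost as fast as the sample size $n$. The VB posterior is within total variation $C\sqrt{d/n}$ of a product normal, centered at the minimizer of a smoothed negative log posterior. The bound holds for $d\le cn/\log n$ under local smoothness and a tail condition, and for $d\le cn$ if the Hessian is also globally bounded. The posterior need not be log-concave. We show that the rate, the logarithm, and the change of center are all necessary. We also prove that the VB posterior mean is asymptotically normal with sandwich variance for $d=o(n)$, up to a deterministic bias. We verify the assumptions for misspecified regression models.

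## 1 Introduction

A Bayesian analysis reports a posterior distribution, which usually has to be approximated. Variational Bayes does so by optimization: among distributions with independent coordinates, it returns the one nearest to the posterior in Kullback–Leibler (KL) divergence.

Wang and Blei (2019b) describe this approximation when the model does not contain the true density $p_0$. Let $\theta^*$ minimize $\mathrm{KL}(p_0\,\|\,p(\cdot\mid\theta))$. Their main theorem says that the VB posterior and its mean concentrate at $\theta^*$ and are asymptotically normal. That theorem fixes the number of parameters, whereas VB is mostly used when this number is large. How many parameters can a model have before the normal approximation fails?

**Main idea.** Given i.i.d. data $x_{1:n}$ from $p_0$ and a prior $p(\theta)$ on $\mathbb R^d$, write the exact posterior as
$$
\pi(\theta)\propto e^{-nL_n(\theta)},\qquad L_n(\theta)=-\frac1n\log\Big\{p(\theta)\prod_{i=1}^np(x_i\mid\theta)\Big\}.
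$$
Split $\theta$ into blocks $\theta_j$ of sizes $k_j$, and let $\mathcal Q$ contain all distributions with independent blocks. Define
$$
q^*\in\arg\min_{q\in\mathcal Q}\mathrm{KL}(q\,\|\,\pi),\qquad \hat\theta_{\rm VB}=\mathbb E_{q^*}\theta,\qquad D=\sum_jk_j^2 .
$$
Mean-field VB has all $k_j=1$, so $D=d$. The exact posterior is the case of one block, with $D=d^2$. We show that $q^*$ is normal up to an error $\sqrt{D/n}$ in total variation (TV).

The usual argument expands $L_n$ in all $d$ variables at once, and the cubic remainder then limits the dimension. We expand the factors of $q^*$ instead. The log density of a factor is an average of $-nL_n$ over the other blocks, so it is a function of only $k_j$ variables. Each factor is therefore within KL divergence of order $k_j^2/n$ of a normal, once its far tails are controlled. These errors add. Interactions between blocks change the center and scale of the normal, and we compute those changes.

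**Related work.** Two lines of research are closest to this one.

The first concerns variational Bernstein–von Mises theorems. Following Wang and Blei (2019a,b), Han and Yang (2019) and Zhang and Yang (2023) obtain finite-sample versions in fixed dimension. The latter paper allows misspecification and blocks. Yan, Xu and Wang (2025) prove normality of the Gaussian mean-field posterior and its mean when $d^3=o(n)$. These papers allow local latent variables, which we do not treat. For strongly log-concave posteriors, Sheng et al. (2025) bound the Wasserstein distance from $q^*$ to a mean-field Laplace approximation. Section 3 shows that a normal centered at the mode cannot in general work when $d\gg\sqrt n$.

The second concerns normal approximation of the exact posterior. Kleijn and van der Vaart (2012) treat misspecified models of fixed dimension. Katsevich (2025) and Kasprzak, Giordano and Broderick (2025) reach $d^2=o(n)$ with the Laplace approximation. Katsevich and Rigollet (2024) do the same with full-covariance Gaussian VB.

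We borrow several ideas:

- Displacement convexity of the mean-field problem is from Lacker, Mukherjee and Yeung (2024).
- The transfer of posterior tails to VB through its factorization is from Han and Yang (2019).
- Kasprzak et al. (2025) bound the Laplace error with the log-Sobolev inequality.
- Equation (1) below is the block form of the stationarity equations studied by Katsevich and Rigollet (2024).
- Poincaré inequalities are an established tool for limit theorems for M-estimators (Lei, Bickel and El Karoui, 2018; Bellec and Zhang, 2023).

## 2 Misspecified variational Bayes in growing dimension

Section 2.1 treats the VB posterior for a fixed dataset. Sections 2.2 and 2.3 treat its mean and its predictions under repeated sampling. Section 2.4 checks the assumptions in regression. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 The VB posterior

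Fix positive constants $r,\lambda,\Lambda,M,\tau$, and let $B=\{|\theta-\theta^*|\le4r\}$. Throughout, $c,C>0$ depend only on the constants in the assumptions, and never on $n$, $d$ or the blocks.

**Assumption 1 (Local curvature).** On $B$, $L_n$ is $C^3$ and $\lambda I\preceq\nabla^2L_n\preceq\Lambda I$. Also $|\nabla L_n(\theta^*)|\le\lambda r$.

By strong convexity, the minimizer $\hat\theta$ of $L_n$ on $B$ satisfies $|\hat\theta-\theta^*|\le|\nabla L_n(\theta^*)|/\lambda\le r$.

**Assumption 2 (Smooth diagonal blocks).** Each diagonal block $\nabla^2_{jj}L_n$ is $M$-Lipschitz on $B$ in operator norm.

For mean-field VB, this concerns each diagonal entry of the Hessian separately. It is weaker than a Lipschitz bound on the whole Hessian, and this is what lets us verify it in regression for all $d=o(n)$.

**Assumption 3 (Separation).** Outside $B$, $L_n\ge L_n(\theta^*)$. Also $\int_{B^c}(1+|\theta-\theta^*|^2)\,d\pi\le e^{-\tau n}$.

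This plays the role of a testing condition. Outside $B$, $L_n$ may be nonconvex, discontinuous or infinite. If $L_n$ is convex, $d\le cn$ and $n$ is large, Assumption 3 follows from Assumption 1 (Appendix D).

We now define the approximating normal. Normals have unbounded support, so we first replace $L_n$ far from $\theta^*$. Appendix A gives an explicit $C^3$ function $\tilde L$ with three properties:

- It equals $L_n$ on $\{|\theta-\theta^*|\le2r\}$.
- It satisfies $\lambda I\preceq\nabla^2\tilde L\preceq\beta I$ on $\mathbb R^d$, with $\beta\le C$.
- Its diagonal Hessian blocks are $\tilde M$-Lipschitz on $\mathbb R^d$, with $\tilde M\le C$.

Theorem 1 holds for any such $\tilde L$, including $L_n$ itself if it qualifies. Let $\mu$ and the block-diagonal $\Sigma\succ0$ be the unique solution of
$$
\mathbb E\,\nabla\tilde L(\Theta)=0,\qquad (n\Sigma_j)^{-1}=\mathbb E\,\nabla^2_{jj}\tilde L(\Theta),\qquad\Theta\sim\mathcal N(\mu,\Sigma).\tag{1}
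$$
These are the usual equations for the mode and the observed information, after Gaussian smoothing.

They can be solved by iteration from $\Sigma^{(0)}=0$. Given $\Sigma^{(l)}$, let $\mu^{(l)}$ solve the first equation. Then compute $\Sigma^{(l+1)}$ from the second, with $\Theta\sim\mathcal N(\mu^{(l)},\Sigma^{(l)})$. The first step gives the classical center and scale: $\mu^{(0)}=\hat\theta$ and $\Sigma^{(1)}_j=(n\nabla^2_{jj}L_n(\hat\theta))^{-1}$.

**Theorem 1 (Variational Bernstein–von Mises theorem in growing dimension).** *There are constants $c_0,n_0,C$ with the following property. Suppose that Assumptions 1–3 hold, that $n\ge n_0$, and that either*

*(a) $d\log n\le c_0n$, or*

*(b) $d\le c_0n$, and $L_n$ is $C^2$ with $\|\nabla^2L_n\|\le\Lambda$ on $\mathbb R^d$.*

*Then a VB posterior exists, and every VB posterior $q^*$ satisfies the following.*

1. *It concentrates at $\theta^*$:*
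$$|\hat\theta_{\rm VB}-\theta^*|\le\mathbb E_{q^*}|\theta-\theta^*|\le|\nabla L_n(\theta^*)|/\lambda+C\sqrt{d/n}.$$
2. *It is close to the normal defined by (1):*
$$\|q^*-\mathcal N(\mu,\Sigma)\|_{\rm TV}+\sqrt n\,|\hat\theta_{\rm VB}-\mu|\le C\sqrt{D/n}.$$
3. *For every $l\ge0$, we have $|\mu^{(l)}-\mu|\le(Cd/n)^{1+l/2}$ and*
$$\|q^*-\mathcal N(\mu^{(l)},\Sigma^{(l+1)})\|_{\rm TV}\le C\sqrt{D/n}+\sqrt n\,(Cd/n)^{1+l/2}.$$

*Proof sketch.* Let $\tilde q$ be the VB approximation of $\tilde\pi\propto e^{-n\tilde L}$.

1. For $q\in\mathcal Q$, the amount by which $q$ is suboptimal for $\tilde\pi$ is comparable to $\mathrm{KL}(q\|\tilde q)$, with dimension-free constants.
2. The product of the Laplace approximations to the factors of $\tilde q$ is suboptimal by $O(D/n)$. The best block normal, which is $\mathcal N(\mu,\Sigma)$, does at least as well.
3. After truncation, $q^*$ is suboptimal for $\tilde\pi$ by $O(n^{-4})$. It is therefore close to $\tilde q$.

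Appendices A and B contain the complete proof. ∎

For mean-field VB, part 2 gives asymptotic normality for every $d=o(n)$ in case (b). For blocks of size at most $k$, the condition is $kd=o(n)$. Part 3 shows how to correct the classical normal. Without correction it is accurate for $d=o(n^{1/2})$. One further iteration reaches $o(n^{2/3})$, and $l$ iterations reach $o(n^{(l+1)/(l+2)})$.

### 2.2 The VB posterior mean

Now let the data be random, and let $n\to\infty$ with $d=d_n$. Let $V$ be the Hessian of $\mathrm{KL}(p_0\|p(\cdot\mid\theta))$ at $\theta^*$, and set $\Delta_n=-\sqrt n\,V^{-1}\nabla L_n(\theta^*)$.

**Assumption 4 (Local asymptotic normality).** We have $\lambda I\preceq V\preceq\Lambda I$ and $|\Delta_n|=O_P(\sqrt d)$. For every $t_n\to0$,
$$\sup_{|\theta-\theta^*|\le t_n}\|\nabla^2L_n(\theta)-V\|=o_P(1).$$

The next assumption is needed only to treat a prescribed direction. Fix deterministic unit vectors $a=a_n$ and put $u=V^{-1}a$.

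**Assumption 5 (Stability in the data).** The observations are Euclidean vectors, and $p_0$ satisfies the Poincaré inequality $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$. There are events of probability tending to one, and a fixed nondecreasing $w$ with $w(0+)=0$, such that any two datasets $x,x'$ in the event satisfy
$$
|g(\theta)|\le K\delta,\qquad|u^\top(g(\theta)-g(\theta^*))|\le w(|\theta-\theta^*|)\,\delta\qquad(\theta\in B).
$$
Here $g=\nabla L_n(\cdot\,;x)-\nabla L_n(\cdot\,;x')$ and $\delta=|x-x'|/\sqrt n$.

**Theorem 2 (The VB posterior mean).** *Suppose that $D=o(n)$, that the hypotheses of Theorem 1 hold with probability tending to one, and that Assumption 4 holds.*

1. *The linearization error vanishes on average over coordinates:*
$$d^{-1}\big|\sqrt n(\hat\theta_{\rm VB}-\theta^*)-\Delta_n\big|^2=o_P(1).$$
2. *Under Assumption 5, there are deterministic $b_n=o(\sqrt{d/n})$ such that*
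$$\sqrt n\,\{a^\top(\hat\theta_{\rm VB}-\theta^*)-b_n\}=a^\top\Delta_n+o_P(1).$$

*Proof sketch.* By Theorem 1.2 it suffices to study $\mu$. The remainder in the linearization of (1) need not be $o(n^{-1/2})$. However, its Lipschitz constant as a function of the data is $o(n^{-1/2})$, so it is nearly deterministic. See Appendix C. ∎

Apart from a deterministic term from the prior, $a^\top\Delta_n$ is a normalized sum of centered i.i.d. scores. Under Lindeberg's condition it is asymptotically normal with variance $a^\top V^{-1}\Omega V^{-1}a$, where $\Omega$ is the covariance of the score at $\theta^*$.

For fixed $d$, Theorems 1.3 and 2.1 give the limit laws of Wang and Blei (2019b). Theorem 1.1 gives almost sure consistency if, almost surely, its hypotheses hold eventually and $\nabla L_n(\theta^*)\to0$.

### 2.3 Prediction

Let $p^{\rm pred}_{\rm VB}$ and $p^{\rm pred}_{\rm exact}$ be the mixtures of $p(\cdot\mid\theta)$ over $q^*$ and $\pi$. Misspecification remains the dominant source of predictive error as the dimension grows.

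**Corollary 3.** *Assume the hypotheses of Theorem 2.1, and that $\theta\mapsto p(\cdot\mid\theta)$ is $K$-Lipschitz in TV. If $\sqrt{n/d}\,\|p_0-p(\cdot\mid\theta^*)\|_{\rm TV}\to\infty$, then*
$$
\frac{\|p^{\rm pred}_{\rm VB}-p^{\rm pred}_{\rm exact}\|_{\rm TV}}{\|p_0-p^{\rm pred}_{\rm exact}\|_{\rm TV}}=o_P(1).
$$

*Proof.* By Theorem 1.1, Assumption 3 and (2) below, $\mathbb E|\theta-\theta^*|=O_P(\sqrt{d/n})$ under both $q^*$ and $\pi$. Both predictive distributions are thus within $O_P(\sqrt{d/n})$ of $p(\cdot\mid\theta^*)$. ∎

### 2.4 Application to misspecified regression

Let $x_i=(z_i,y_i)$. We fit $p(y\mid z,\theta)=e^{-\rho(z^\top\theta,y)}$ by mean-field VB with prior $\mathcal N(0,I)$. Primes on $\rho$ denote derivatives in its first argument.

**Corollary 4.** *Let $d=o(n)$. Suppose that $\rho(\cdot,y)$ is convex and $C^3$, with $|\rho'|,|\rho''|,|\rho'''|\le K$. Suppose that $\mathbb Ee^{(v^\top z)^2/K^2}\le2$ for all unit $v$, that $|\theta^*|\le K$, and that $V\succeq I/K$.*

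*Then the hypotheses of Theorem 1(b) hold with probability $1-O(n^{-2})$, Assumption 4 holds, and $|\hat\theta_{\rm VB}-\theta^*|\to0$ almost surely. If also $\rho'$ and $\rho''$ are $K$-Lipschitz in $y$, and $p_0$ has Poincaré constant at most $K$, then Assumption 5 holds.*

The proof is in Appendix D. The first statement covers logistic regression with no model for the true labels. The second covers $\rho(t,y)=\log\cosh(y-t)+\text{const}$ when $z$ is standard normal and $y$ is a Lipschitz function of $z$ and Gaussian noise. The true regression function can be nonlinear and the noise skewed.

## 3 Lower bounds

The rate, the dimension conditions, and the need to move the center are properties of mean-field VB itself.

**Theorem 5 (Sharpness).** *Let $\mathcal Q$ be the mean-field family.*

1. *Assume the hypotheses of Theorem 1. Suppose that $|\partial_j^3L_n|\ge\xi>0$ on $B$ for $m\ge1$ indices $j$. For $n$ large, every normal distribution $\gamma$ on $\mathbb R^d$ satisfies*
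$$\|q^*-\gamma\|_{\rm TV}\ge c\sqrt{m/n}.$$
2. *Let $d\le n$ and $d\log n/n\to\infty$. There are posteriors satisfying Assumptions 1–3 with fixed constants for which, eventually, $q^*$ is at TV distance at least $0.17$ from every product normal.*
3. *Let $d/\sqrt n\to\infty$ and $d\log n=o(n)$. There are posteriors satisfying Assumptions 1–3 with fixed constants for which $q^*$ is at TV distance at least $1/2-o(1)$ from every normal centered at $\hat\theta$.*

The proof is in Appendix E. By part 1, the distance from $q^*$ to the normal family has exact order $\sqrt{d/n}$ in every model covered by Theorem 1 that is skewed in a fixed fraction of its coordinates. For these models, asymptotic normality holds if and only if $d=o(n)$.

For an example, fit independent Bernoulli variables with a flat prior on their logits. Let the true binary coordinates have means $1/4$ and arbitrary dependence. With $r=1/8$, case (b) and the skewness condition with $m=d$ hold with probability at least $1-Cd/n$.

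## 4 Discussion

The mean-field VB posterior stays normal far beyond the range $d^2=o(n)$ of the general theory for exact posteriors. Beyond that range its center can separate from the mode, and (1) describes where it goes.

Our assumptions require three derivatives near $\theta^*$, which is more than local asymptotic normality alone. We have not treated local latent variables, proved lower bounds for large blocks, or estimated the bias $b_n$. An estimate of $b_n$ would turn Theorem 2.2 into confidence intervals in every direction.

## References

- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Bellec, P. and Zhang, C.-H. (2023). De-biasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*
- Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.
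- Kasprzak, M., Giordano, R. and Broderick, T. (2025). How good is your Laplace approximation of the Bayesian posterior? *JMLR.*
- Katsevich, A. (2025). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Information and Inference.*
- Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*
- Kleijn, B. and van der Vaart, A. (2012). The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.*
- Kontorovich, A. (2024). On the tensorization of the variational distance. arXiv:2409.10368.
- Lacker, D., Mukherjee, S. and Yeung, L. C. (2024). Mean field approximations via log-concavity. *IMRN.*
- Lei, L., Bickel, P. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Relat. Fields.*
- McCann, R. (1997). A convexity principle for interacting gases. *Adv. Math.*
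- Sheng, S., Wu, B., González-Sanz, A. and Nutz, M. (2025). Stability of mean-field variational inference. arXiv:2506.07856.
- Wang, Y. and Blei, D. (2019a). Frequentist consistency of variational Bayes. *JASA.*
- Wang, Y. and Blei, D. (2019b). Variational Bayes under model misspecification. *NeurIPS.*
- Yan, J., Xu, P. and Wang, T. (2025). Variational Bernstein–von Mises theorem with increasing parameter dimension. arXiv:2508.02585.
- Zhang, Y. and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

# Supplementary Material

## A The strongly convex problem

**Standard facts.** Call $\nu$ $\alpha$-log-concave if it has density $e^{-U}$ on a convex subset of $\mathbb R^k$, with $U-\alpha|\cdot|^2/2$ convex. For 1-Lipschitz $f$,
$$
\mathbb E_\nu|\theta-\mathrm{mode}|^2\le k/\alpha,\qquad\nu(f>\mathbb E_\nu f+t)\le e^{-\alpha t^2/2}.\tag{2}
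$$
The Talagrand and log-Sobolev inequalities state that
$$
\frac\alpha2W_2^2(q,\nu)\le\mathrm{KL}(q\|\nu)\le\frac1{2\alpha}\mathbb E_q\Big|\nabla\log\frac q\nu\Big|^2,\tag{3}
$$
where $W_p$ is the Wasserstein distance (Bakry et al., 2014). The functional $\mathrm{KL}(\cdot\|\nu)$ is $\alpha$-strongly convex along $W_2$ geodesics (McCann, 1997). Finally, $\mathcal Q$ is weakly closed and KL has weakly compact sublevel sets. A VB minimizer therefore exists whenever the infimum is finite.

**Construction of $\tilde L$.** Fix a smooth $\chi$ that equals 1 on $(-\infty,9r^2]$ and 0 on $[15r^2,\infty)$. Fix a smooth convex $\zeta$ that equals 0 on $(-\infty,4r^2]$ and has $\zeta'=1$ on $[9r^2,\infty)$. With $h=\theta-\theta^*$, put
$$
\tilde L(\theta)=L_n(\theta^*)+\chi(|h|^2)\{L_n(\theta)-L_n(\theta^*)\}+A\,\zeta(|h|^2),\tag{4}
$$
where the middle term is zero outside $B$.

On $B$, the quantities $|L_n-L_n(\theta^*)|$, $|\nabla L_n|$ and $\|\nabla^2L_n\|$ are at most $C$. By the product rule, the middle term has Hessian norm at most some $C'$, and its diagonal Hessian blocks are $C$-Lipschitz. The Hessian of $\zeta(|h|^2)$ is $2\zeta'I+4\zeta''hh^\top$. It is positive semidefinite, bounded and Lipschitz, and it equals $2I$ for $|h|\ge3r$. Taking $A=C'+\lambda$ gives the three required properties.

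**The VB approximation of $\tilde\pi$.** Let $\tilde\pi\propto e^{-n\tilde L}$. Let $\tilde q$ minimize $\mathrm{KL}(\cdot\|\tilde\pi)$ over $\mathcal Q$, with minimum $\tilde\kappa$. Since $\tilde L-\tilde L(\hat\theta)$ lies between $\lambda|\theta-\hat\theta|^2/2$ and $\beta|\theta-\hat\theta|^2/2$, the competitor $\mathcal N(\hat\theta,I/(\beta n))$ gives
$$
\tilde\kappa\le\tfrac d2\log(\beta/\lambda).\tag{5}
$$
Optimality in each factor gives
$$
\tilde q_j\propto e^{-nf_j},\qquad f_j(t)=\mathbb E_{\tilde q}\tilde L(t,\theta_{-j}).
$$
Hence $\lambda I\preceq\nabla^2f_j\preceq\beta I$, the matrix $\nabla^2f_j$ is $\tilde M$-Lipschitz, and $\tilde q$ is $\lambda n$-log-concave. Integrating by parts in each block,
$$
\lambda\,\mathbb E_{\tilde q}|\theta-\hat\theta|^2\le\mathbb E_{\tilde q}(\theta-\hat\theta)^\top\nabla\tilde L=\sum_j\mathbb E_{\tilde q_j}(\theta_j-\hat\theta_j)^\top\nabla f_j=\frac dn.\tag{6}
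$$

**Lemma 6.** *For $q\in\mathcal Q$, let $\Gamma(q)=\mathrm{KL}(q\|\tilde\pi)-\tilde\kappa$. If $\Gamma(q)<\infty$, then*
$$
(\lambda/\beta)\,\mathrm{KL}(q\|\tilde q)\le\Gamma(q)\le(\beta/\lambda)\,\mathrm{KL}(q\|\tilde q).
$$

*Proof.* Put $U(\theta)=\tilde L(\theta)-\sum_jf_j(\theta_j)$, so that $\|\nabla^2U\|\le\beta-\lambda$. Since $\log(\tilde q/\tilde\pi)-nU$ is constant,
$$
\Gamma(q)=\mathrm{KL}(q\|\tilde q)+n(\mathbb E_qU-\mathbb E_{\tilde q}U).
$$
Couple $\theta\sim\tilde q$ and $\theta'\sim q$ optimally within each block and independently across blocks. This coupling attains $W=W_2(q,\tilde q)$. By the definition of $f_j$, $\mathbb E[\nabla_jU(\theta)\mid\theta_j,\theta_j']=0$. The linear term in the Taylor expansion of $U(\theta')-U(\theta)$ thus has mean zero, and
$$
|\Gamma(q)-\mathrm{KL}(q\|\tilde q)|\le n(\beta-\lambda)W^2/2 .
$$
By (3), $n\lambda W^2/2\le\mathrm{KL}(q\|\tilde q)$. This gives the upper bound.

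The law $q_t$ of $(1-t)\theta+t\theta'$ belongs to $\mathcal Q$. Geodesic convexity gives
$$0\le\Gamma(q_t)\le t\,\Gamma(q)-n\lambda t(1-t)W^2/2.$$
Dividing by $t$ and letting $t\downarrow0$ yields $n\lambda W^2/2\le\Gamma(q)$. This gives the lower bound. ∎

**Lemma 7.** *Equation (1) has a unique solution, and $\mathrm{KL}(\mathcal N(\mu,\Sigma)\|\tilde q)\le CD/n$.*

*Proof.* Let $Z\sim\mathcal N(0,I)$, and let $S$ be block-diagonal and positive definite. Up to a constant, $n^{-1}\mathrm{KL}(\mathcal N(m,S^2)\|\tilde\pi)$ equals
$$
G(m,S)=\mathbb E\tilde L(m+SZ)-n^{-1}\log\det S.\tag{7}
$$
Because $\mathbb E|m+SZ|^2=|m|^2+\|S\|_F^2$, the function $G$ is $\lambda$-strongly convex. It diverges at the boundary of its domain, so its only stationary point is its minimizer.

Put $H_j=\mathbb E\nabla^2_{jj}\tilde L(m+SZ)$. By Gaussian integration by parts, stationarity in $S_j$ reads $H_jS_j+S_jH_j=2S_j^{-1}/n$. Since $S_j\succ0$, this is equivalent to $H_j=S_j^{-2}/n$. So (1) characterizes the best normal in $\mathcal Q$.

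Let $t_j$ minimize $f_j$, and put $\gamma_j=\mathcal N(t_j,(n\nabla^2f_j(t_j))^{-1})$. Then $|\nabla\log(\gamma_j/\tilde q_j)(t)|\le n\tilde M|t-t_j|^2/2$. By (3),
$$
\mathrm{KL}(\gamma_j\|\tilde q_j)\le\frac{n\tilde M^2}{8\lambda}\,\mathbb E_{\gamma_j}|t-t_j|^4\le\frac{3\tilde M^2k_j^2}{8\lambda^3n}.
$$
With $\gamma=\bigotimes_j\gamma_j$, two applications of Lemma 6 give
$$
\mathrm{KL}(\mathcal N(\mu,\Sigma)\|\tilde q)\le\frac\beta\lambda\Gamma(\mathcal N(\mu,\Sigma))\le\frac\beta\lambda\Gamma(\gamma)\le\frac{\beta^2}{\lambda^2}\sum_j\mathrm{KL}(\gamma_j\|\tilde q_j)\le\frac{CD}n.\qquad∎
$$

## B Proof of Theorem 1

**Lemma 8.** *Under the hypotheses of Theorem 1, a VB posterior exists, and each one satisfies $\|q^*-\tilde q\|_{\rm TV}+W_1(q^*,\tilde q)\le Cn^{-2}$.*

*Proof.* Translate $\theta$ and add a constant so that $\hat\theta=0$ and $L_n(0)=0$. Then $L_n\ge0$ everywhere, and $L_n=\tilde L$ on $\{|\theta|\le r\}$. We take $c_0$ small and $n_0$ large as needed.

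The conditional law $\pi(\cdot\mid B)$ is $\lambda n$-log-concave with mode 0. By (2) and (6), each $\nu\in\{\pi(\cdot\mid B),\tilde\pi,\tilde q\}$ satisfies
$$
\nu(|\theta|>t)\le e^{-\lambda nt^2/8}\qquad\text{for }t\ge2\sqrt{d/(\lambda n)}.\tag{8}
$$
With Assumption 3, this shows that $\pi$ and $\tilde\pi$ both give mass $1-O(e^{-cn})$ to $\{|\theta|\le r\}$. Comparing their normalizing constants,
$$
\log(\pi/\tilde\pi)=n(\tilde L-L_n)+O(e^{-cn}).\tag{9}
$$

We also need a bound on the cost of conditioning. Write $q_E=q(\cdot\mid E)$ and $\epsilon=q(E^c)$. Splitting the integral over $E$ and $E^c$ gives
$$\mathrm{KL}(q\|\nu)\ge(1-\epsilon)\mathrm{KL}(q_E\|\nu)+\epsilon\log\epsilon+(1-\epsilon)\log(1-\epsilon).$$
So if $\epsilon\le n^{-6}$ and $\mathrm{KL}(q\|\nu)\le Cn$, then
$$
\mathrm{KL}(q_E\|\nu)\le\mathrm{KL}(q\|\nu)+Cn^{-5}.\tag{10}
$$

*Step 1: the optimal value.* Let $\kappa=\inf_{\mathcal Q}\mathrm{KL}(\cdot\|\pi)$. We claim that
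$$
\kappa\le\tilde\kappa+Cn^{-5}.\tag{11}
$$
In case (a), let $E$ be the event that, for every $j$,
$$|\theta_j-\mathbb E_{\tilde q}\theta_j|\le\frac{\sqrt{k_j}+\sqrt{14\log n}}{\sqrt{\lambda n}}.$$
By (2), $\tilde q(E^c)\le dn^{-7}\le n^{-6}$. On $E$, (6) gives $|\theta|\le C\sqrt{d\log n/n}\le r$. Since $\tilde q_E\in\mathcal Q$, (9) and (10) prove the claim.

In case (b), $|L_n-\tilde L|\le C|\theta|^2\,1\{|\theta|>r\}$. By (8) and (9), $\mathrm{KL}(\tilde q\|\pi)\le\tilde\kappa+Ce^{-cn}$, which again proves the claim.

In particular a minimizer $q^*$ exists, and $\kappa\le C_1d$ by (5).

*Step 2: the tails of each factor.* Let $\pi_j$ be the $j$th marginal of $\pi$, and put $\phi_j(t)=\mathrm{KL}(q^*_{-j}\|\pi(\cdot\mid\theta_j=t))\ge0$. The chain rule gives
$$\mathrm{KL}(q_j\otimes q^*_{-j}\|\pi)=\mathrm{KL}(q_j\|\pi_j)+\mathbb E_{q_j}\phi_j.$$
The minimizer over $q_j$ is proportional to $\pi_je^{-\phi_j}$, and the minimum is $-\log\int\pi_je^{-\phi_j}=\kappa$. Therefore
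$$
q_j^*=e^{\kappa-\phi_j}\pi_j\le e^{C_1d}\pi_j .
$$
In particular $q^*$ has finite second moments. Set $s^2=C_2(d+\log n)/n$ with $C_2$ large. By (8) and Assumption 3,
$$
\sum_j\mathbb E_{q^*}\big[(1+|\theta_j|)1\{|\theta_j|>s\}\big]\le Cd\,e^{C_1d}\big(e^{-\lambda ns^2/8}+e^{-\tau n}\big)\le n^{-6}.
$$
Having fixed $C_2$, we can make $s/r$ as small as we wish through $c_0$ and $n_0$.

Let $q^\circ\in\mathcal Q$ be $q^*$ conditioned on $\{\max_j|\theta_j|\le s\}$. Couple the two laws by resampling the blocks that exceed $s$. Together with (10), this gives
$$
\|q^*-q^\circ\|_{\rm TV}+W_1(q^*,q^\circ)\le Cn^{-6},\qquad\mathrm{KL}(q^\circ\|\pi)\le\kappa+Cn^{-5}.\tag{12}
$$

*Step 3: the joint tail.* Let $Y=|\theta|^2$ and $c_1=\min(\lambda/16,\tau/r^2)$. By (8) and Assumption 3, $\mathbb E_\pi e^{c_1n\min(Y,r^2)}\le2+e^{d/4}$. The inequality $\mathbb E_qf\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^f$ then gives $\mathbb E_{q^\circ}\min(Y,r^2)\le Cd/n$. So under $q^\circ$, $Y$ has a median at most $Cd/n$.

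Under $q^\circ$, $Y$ is a sum of independent terms in $[0,s^2]$, so $\operatorname{Var}Y\le s^2\,\mathbb EY$. A mean and a median differ by at most one standard deviation. Hence $\mathbb EY\le Cd/n+s\sqrt{\mathbb EY}$, and
$$
\mathbb E_{q^\circ}Y\le Cs^2.\tag{13}
$$
We now show that
$$
q^\circ(|\theta|>r)\le n^{-6}.\tag{14}
$$

In case (a), independence gives $\mathbb E_{q^\circ}e^{Y/s^2}\le\exp\{(e-1)\mathbb E_{q^\circ}Y/s^2\}\le C$. Also $r^2/s^2\ge7\log n$. Markov's inequality proves (14).

In case (b), $q_j^*(t)\propto\exp\{-n\mathbb E_{q^*}L_n(t,\theta_{-j})\}$. If $|t|\le s$ and $|\theta_{-j}|\le r$, then $(t,\theta_{-j})\in B$. So for $|t|\le s$,
$$
\mathbb E_{q^*}\nabla^2_{jj}L_n(t,\theta_{-j})\succeq\{\lambda-(\lambda+\Lambda)\,q^*(|\theta|>r)\}I\succeq\tfrac\lambda2I.
$$
The last step uses (12), (13) and Markov's inequality. Thus $q^\circ$ is $(\lambda n/2)$-log-concave. Since $\mathbb E_{q^\circ}|\theta|\le r/2$, (2) proves (14).

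*Step 4: comparison with $\tilde q$.* On the support of $q^\circ$ we have $|\theta|^2\le ds^2\le Cn$. Since $L_n\ge0$, it follows that $n(\tilde L-L_n)\le Cn^2\,1\{|\theta|>r\}$ there. By (9), (11), (12) and (14),
$$
\mathrm{KL}(q^\circ\|\tilde\pi)\le\mathrm{KL}(q^\circ\|\pi)+Cn^{-4}\le\tilde\kappa+Cn^{-4}.
$$
Lemma 6 gives $\mathrm{KL}(q^\circ\|\tilde q)\le Cn^{-4}$. Pinsker's inequality, (3) and (12) complete the proof. ∎

**Parts 1 and 2.** Part 1 follows from Lemma 8, (6), and the bound on $|\hat\theta-\theta^*|$. By Lemma 7, Pinsker's inequality and (3),
$$\|\mathcal N(\mu,\Sigma)-\tilde q\|_{\rm TV}+\sqrt n\,W_2(\mathcal N(\mu,\Sigma),\tilde q)\le C\sqrt{D/n}.$$
Lemma 8 now gives part 2.

**Part 3.** Let $S$ and $S_l$ be the square roots of $\Sigma$ and $\Sigma^{(l)}$, and put $e_l=\|S_l-S\|_F$. Both roots have Frobenius norm at most $\sqrt{d/(\lambda n)}$. In particular $e_0\le C\sqrt{d/n}$.

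For a unit vector $v$, the diagonal Hessian blocks of $f=v^\top\nabla\tilde L$ have norm at most $\tilde M$. Along $\Sigma_t=(1-t)\Sigma+t\Sigma^{(l)}$,
$$\frac d{dt}\mathbb E_{\mathcal N(\mu,\Sigma_t)}f=\tfrac12\mathbb E\operatorname{tr}\{(\Sigma^{(l)}-\Sigma)\nabla^2f\}.$$
Only the diagonal blocks of $\nabla^2f$ enter this trace. Using (1) and the trace norm,
$$
|\mathbb E\nabla\tilde L(\mu+S_lZ)|\le\tfrac{\tilde M}2\|\Sigma^{(l)}-\Sigma\|_{\rm tr}\le C\sqrt{d/n}\,e_l .
$$
The function $m\mapsto\mathbb E\tilde L(m+S_lZ)$ is $\lambda$-strongly convex with minimizer $\mu^{(l)}$. So $|\mu^{(l)}-\mu|\le C\sqrt{d/n}\,e_l$.

Next, for every $j$,
$$\|(n\Sigma_j^{(l+1)})^{-1}-(n\Sigma_j)^{-1}\|\le\tilde M(|\mu^{(l)}-\mu|+e_l)\le Ce_l.$$
The full difference thus has Frobenius norm at most $C\sqrt d\,e_l$. The map $H\mapsto H^{-1/2}$ is $C$-Lipschitz in that norm on $\{H\succeq\lambda I\}$, so $e_{l+1}\le C\sqrt{d/n}\,e_l$. By induction,
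$$|\mu^{(l)}-\mu|+e_{l+1}\le(Cd/n)^{1+l/2}.$$

The eigenvalues of $n\Sigma$ and $n\Sigma^{(l+1)}$ lie in $[1/\beta,1/\lambda]$. The KL divergence between the two normals is therefore at most $Cn(|\mu^{(l)}-\mu|^2+e_{l+1}^2)$. Pinsker's inequality and part 2 finish the proof. ∎

## C Proof of Theorem 2

By Theorem 1.2, $\sqrt n|\hat\theta_{\rm VB}-\mu|=o_P(1)$, so we may replace $\hat\theta_{\rm VB}$ by $\mu$. Take $\tilde L$ from (4). Let $\Theta=\mu+SZ$, and write $\|\cdot\|_2$ for the $L^2$ norm over $Z$. Define
$$
R(\theta)=\nabla\tilde L(\theta)-\nabla L_n(\theta^*)-V(\theta-\theta^*).
$$
The first equation in (1) becomes
$$
\mu-\theta^*=\Delta_n/\sqrt n-V^{-1}\mathbb E_ZR(\Theta).\tag{15}
$$
Theorem 1.3 with $l=0$ and Assumption 4 give $\|\Theta-\theta^*\|_2=O_P(\sqrt{d/n})$.

Let $t_n=(d/n)^{1/4}$ and $B_n=\{|\theta-\theta^*|\le t_n\}$. We can choose deterministic $\epsilon_n\to0$ and events $\mathcal G_n$ of probability tending to one on which:

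- the hypotheses of Theorem 1 hold;
- $R$ is $\epsilon_n$-Lipschitz on $B_n$;
- $P_Z(\Theta\notin B_n)\le\epsilon_n^2$.

On $\mathcal G_n$, $R$ is also globally $C$-Lipschitz, and $R(\theta^*)=0$. By the Cauchy–Schwarz inequality, $\mathbb E_Z|R(\Theta)|\le C\epsilon_n\|\Theta-\theta^*\|_2$. With (15), this proves part 1.

For part 2, intersect $\mathcal G_n$ with the event in Assumption 5. Take $x,x'\in\mathcal G_n$, and use primes for objects built from $x'$, with the same $Z$. By (4), the function $\tilde g=\nabla\tilde L-\nabla\tilde L'$ satisfies $|\tilde g|\le C\delta$ on $\mathbb R^d$. Strong convexity of (7) and stationarity of its two minimizers give
$$
\lambda\|\Theta-\Theta'\|_2^2\le\mathbb E_Z\,\tilde g(\Theta')^\top(\Theta'-\Theta).
$$
Hence $\|\Theta-\Theta'\|_2\le C\delta$.

Since $R-R'=\tilde g-\tilde g(\theta^*)$, we always have
$$|u^\top(R(\Theta)-R'(\Theta'))|\le C(|\Theta-\Theta'|+\delta).$$
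When $\Theta,\Theta'\in B_n$, Assumption 5 improves the factor $C$ to $C(\epsilon_n+w(t_n))$. The remaining event has $Z$-probability at most $2\epsilon_n^2$. By the Cauchy–Schwarz inequality, the function $\psi(x)=\sqrt n\,u^\top\mathbb E_ZR(\Theta)$ therefore satisfies
$$
|\psi(x)-\psi(x')|\le C(\epsilon_n+w(t_n))\,|x-x'|\qquad(x,x'\in\mathcal G_n).
$$
Extend $\psi$ to a function $\bar\psi$ of all datasets with the same Lipschitz constant. The Poincaré inequality passes to $p_0^{\otimes n}$ with the same constant, so $\operatorname{Var}\bar\psi\to0$.

Set $b_n=-\mathbb E\bar\psi/\sqrt n$. Then (15) gives the expansion in part 2. Comparing it with part 1 shows that $b_n=o(\sqrt{d/n})$. ∎

## D Proof of Corollary 4

**Convexity implies Assumption 3.** Suppose that $L_n$ is convex and satisfies Assumption 1, with $d\le cn$ and $n$ large. Put $h=\theta-\theta^*$. On $|h|=4r$ we have $L_n-L_n(\theta^*)\ge4\lambda r^2$. By convexity, $L_n-L_n(\theta^*)\ge\lambda r|h|$ outside $B$. Therefore
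$$
\int_{B^c}(1+|h|^2)e^{-n(L_n-L_n(\theta^*))}\le e^{-n\lambda r^2}\int e^{-n\lambda r|h|/2}dh\le e^{-n\lambda r^2}(C\sqrt d/n)^d .
$$
Integrating over $\{|\theta-\hat\theta|\le r\}$ gives $\int e^{-n(L_n-L_n(\theta^*))}\ge(c/n)^{d/2}$. The ratio is at most $e^{-n\lambda r^2}(Cd/n)^{d/2}$. So Assumption 3 holds with $\tau=\lambda r^2$.

**A good event.** Let $\epsilon^2=(d+\log n)/n$. With probability $1-O(n^{-2})$, the following hold:

(i) $|\nabla L_n(\theta^*)|+\|\nabla^2L_n(\theta^*)-V\|\le C\epsilon$.

(ii) $\|\sum_{i\in I}z_iz_i^\top\|\le C\{n\epsilon^2+|I|\log(en/|I|)\}$ for all nonempty $I\subseteq\{1,\dots,n\}$.

(iii) $n^{-1}\sum_i(v^\top z_i)^4\le C$ when $v$ is $u$ or a coordinate vector.

Indeed, the score $\rho'(z^\top\theta^*,y)z$ is centered and sub-Gaussian, and $(v^\top z)^2$ is sub-exponential. Bernstein's inequality on a $1/4$-net of the sphere gives (i). It also gives (ii), after a union bound over the at most $(en/k)^k$ sets of each size $k$. For (iii), each centered average has sixth moment $O(n^{-3})$, and there are $d+1$ averages.

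**Assumptions 1–4.** Let $|h|\le t\le1$. By (ii), at most $Cnt$ indices have $|z_i^\top h|>\sqrt t$. Apply (ii) to these indices, and use $|\rho'''|\le K$ for the others. This gives
$$
\|\nabla^2L_n(\theta^*+h)-\nabla^2L_n(\theta^*)\|\le C\{\sqrt t+t\log(e/t)+\epsilon^2\}.
$$
With (i), this proves Assumption 1 for a small fixed $r$. It also proves Assumption 4, since $\mathbb E|\Delta_n|^2\le Cd$.

By (ii), the Hessian is globally bounded. By (ii), (iii) and the Cauchy–Schwarz inequality, for unit $v$,
$$
|v^\top\nabla\partial_j^2L_n|\le Kn^{-1}\sum_iz_{ij}^2|z_i^\top v|\le C.
$$
This is Assumption 2. Assumption 3 follows from convexity. Almost sure consistency follows from (i), Theorem 1.1 and the Borel–Cantelli lemma.

**Assumption 5.** Take two datasets in the good event. Put $e_i=|x_i-x_i'|$, so that $n^{-1}\sum_ie_i^2=\delta^2$. For $\theta\in B$, the $i$th values of $\rho'$ in the two datasets are bounded and differ by at most $Ce_i$. Hence, for unit $v$,
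$$|v^\top g(\theta)|\le Cn^{-1}\sum_ie_i(1+|v^\top z_i'|)\le C\delta.$$

Let $\varphi_i=\rho'(z_i^\top(\theta^*+h),y_i)-\rho'(z_i^\top\theta^*,y_i)$, and let $\varphi_i'$ be its value for $x'$. Write
$$\varphi_i=(z_i^\top h)\int_0^1\rho''(z_i^\top(\theta^*+th),y_i)\,dt.$$
The two expressions for $\varphi_i$ show that
$$|\varphi_i|\le K|z_i^\top h|,\qquad|\varphi_i-\varphi'_i|\le Ce_i\min\{1,|h|+|h^\top z_i'|\}.$$
Using $\min(1,t)\le\sqrt t$, (ii) and (iii),
$$
|u^\top(g(\theta^*+h)-g(\theta^*))|\le\frac Cn\sum_ie_i\Big\{|z_i^\top h|+(|h|+|h^\top z_i'|)^{1/2}|u^\top z_i'|\Big\}\le C\delta\sqrt{|h|}.\qquad∎
$$

## E Proof of Theorem 5

We use Theorem 1 of Kontorovich (2024):
$$
\Big\|\bigotimes_jP_j-\bigotimes_jQ_j\Big\|_{\rm TV}\ge0.17\min\Big\{1,\Big(\sum_j\|P_j-Q_j\|_{\rm TV}^2\Big)^{1/2}\Big\}.\tag{16}
$$
It is stated for finite spaces. It extends to general spaces by mapping each coordinate to the indicator of a set that attains its TV distance.

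**Part 1.** Fix one of the $m$ indices. By symmetry we may assume that $\partial_j^3L_n\ge\xi$ on $B$. By (8), $f_j'''(t)\ge\xi/2$ for $|t-\hat\theta_j|\le r/2$ and $n$ large. By (2) and (6), the minimizer $t_j$ of $f_j$ is within $r/4$ of $\hat\theta_j$.

Under $\tilde q$, the variable $X=\sqrt n(\theta_j-t_j)$ has density proportional to $e^{-F}$. Here $F(0)=F'(0)=0$ and $\lambda\le F''\le\beta$. Also $F'''\ge\xi/(2\sqrt n)$ on $[-r\sqrt n/4,r\sqrt n/4]$. We claim that, for every $b$, the laws of $X$ and $2b-X$ are at TV distance at least $c/\sqrt n$.

Let $A=2/\sqrt\lambda$, so that $P(|X|\le A)\ge3/4$. If $|b|>A$, the interval $[-A,A]$ shows that the distance is at least $1/2$.

If $|b|\le A$, put $J(v)=F(b+v)-F(b-v)$. Then $J'''\ge\xi/\sqrt n$ on $[0,1]$. So for $0\le v\le1/4$,
$$
J(v+\tfrac34)-3J(v+\tfrac12)+3J(v+\tfrac14)-J(v)\ge\frac{\xi}{64\sqrt n}.
$$
Integrating over $v$ gives $\int_0^1|J|\ge c/\sqrt n$. The density of $X$ is at least $c$ on $[-A-1,A+1]$. Its values at $b+v$ and $b-v$ therefore differ by at least $c|J(v)|$. This proves the claim.

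Let $\tilde q^{\,-}$ be the reflection of $\tilde q$ about the mean of $\gamma$. It is a product measure, and the reflection preserves $\gamma$. By (16),
$$2\|\tilde q-\gamma\|_{\rm TV}\ge\|\tilde q-\tilde q^{\,-}\|_{\rm TV}\ge c\sqrt{m/n}.$$
Lemma 8 transfers this bound to $q^*$.

**Part 2.** Take $\pi\propto e^{-n|\theta|^2/2}1\{|\theta|\le1\}$. This is a normal location posterior with a uniform prior on the ball and sample mean zero. Assumptions 1–3 hold with $\theta^*=0$ and $r=1/4$.

Let $a_j$ be the largest absolute value in the support of $q_j^*$. Finite KL divergence forces $\sum_ja_j^2\le1$. So the box $\prod_j[-a_j,a_j]$ lies in the ball, and $\pi$ factorizes on it. By optimality, $q^*$ is $\pi$ conditioned on this box.

At least $d/2$ indices have $a_j^2\le2/d$. Rescale such a factor to $[-1,1]$. It gives mass at least $p=e^{-n/d}/4$ to $[-1,-1/2]$. Compare it with $\mathcal N(b,\sigma^2)$, where by symmetry $b\ge0$. Let $\Phi$ be the standard normal distribution function.

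If the TV distance is below $p/2$, then $\Phi(-1/(2\sigma))\ge p/2$. The bounds $\Phi(-t)\le e^{-t^2/2}$ and $\Phi(-2t)\ge ce^{-5t^2/2}$ then show that the normal gives mass at least $\Phi(-1/\sigma)\ge cp^5$ to $(1,\infty)$. In either case, the distance is at least $cp^5=n^{-o(1)}$. Since $d\,n^{-o(1)}\to\infty$, (16) gives the result.

**Part 3.** Consider Gaussian linear regression with $k=d-1$ coefficients, log variance $\eta$, and a flat prior. Suppose that the Gram matrix is $nI$ and the residual sum of squares is $n$. Let $h$ be the coefficient vector minus its least squares estimate. Up to a constant,
$$
L_n(h,\eta)=\tfrac12\eta+\tfrac12e^{-\eta}(1+|h|^2).
$$
The global minimizer is 0, and the Hessian is positive definite for $|h|<1$. Assumptions 1 and 2 hold with $\theta^*=0$ and $r=1/8$. Under $\pi$, we have $ne^{-\eta}\sim\chi^2_{n-k}$ and $h\mid\eta\sim\mathcal N(0,e^\eta I/n)$. Chi-square tail bounds then give Assumption 3.

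Put $T=\mathbb E_{q^*}e^{-\eta}$. Optimality in each factor shows that $h_j\sim\mathcal N(0,1/(nT))$, and that $e^{-\eta}$ is gamma with shape $n/2$ and rate $(n+k/T)/2$. So $T=n/(n+k/T)$, which gives $T=1-k/n$. Under $q^*$,
$$
\eta\overset{d}{=}-\log(1-k/n)-\log(\chi_n^2/n).
$$
The first term is at least $k/n\gg n^{-1/2}$, and the second is $O_P(n^{-1/2})$. Hence $q^*(\eta>0)\to1$. Every normal centered at the mode gives this event probability at most $1/2$. ∎
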